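\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gl}{G_{\mathrm{lin}}}

\title[The Investment Boundary with Multi-Factor Uncertainty]{On an Explicit Approximation of the Irreversible Investment Boundary with Multi-Factor Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A company can pay a constant sunk cost in order to receive forever the sum of $d$ revenue flows. The flows are the exponentials of the coordinates of a L\'evy process, and their means grow at rates below the discount rate. We give an explicit approximation of the optimal investment threshold in terms of at-the-money European basket puts. It is exact when there is a single factor. Our main result is that, along every ray of positive revenues, the true threshold lies between $1/6.61$ and $e$ times the approximate one, whatever the dimension and the L\'evy process. For geometric Brownian motions with drifts and volatilities of order $\eps$, the relative error is $O(\eps^4)$, with a model-dependent constant, provided the total revenue has nonzero volatility. By contrast, we show that the classical hyperplane rule misses the threshold by a factor $(1+o(1))\log d$ in the worst case.
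\end{abstract}

\maketitle

\section{Introduction}

This paper is about the price levels at which a company should build a plant that sells $d$ products. The plant costs $I$, and product $i$ yields the revenue flow $X^i_t=x_ie^{Z^i_t}$, where $Z$ is a $d$-dimensional L\'evy process. With discount rate $r$, the company faces the optimal stopping problem
\begin{equation}\label{intro}
V(x)=\sup_{\tau}\E\Big[\int_\tau^\infty e^{-rt}\sum_{i=1}^dX^i_t\,dt-e^{-r\tau}I\Big].
\end{equation}

For $d=1$ the solution is classical. It is due to McDonald and Siegel \cite{MS} for geometric Brownian motion. Wiener--Hopf factorization extends it to random walks and L\'evy processes (cf.\ Darling et al.\ \cite{DLT}, Mordecki \cite{Mor}, Boyarchenko \cite{Boy}, Boyarchenko and Levendorski\u{\i} \cite{BL}). By the identity of Spitzer \cite{Spi}, the rule can be written in terms of at-the-money put prices: invest if and only if
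\begin{equation}\label{onedim}
\log\frac{x}{rI}\ \geq\ \int_0^\infty e^{-rt}\,\E\big[(1-e^{Z_t})^+\big]\,\frac{dt}{t}.
\end{equation}

For $d\geq2$, two explicit rules have been proposed in this and closely related models. Olsen and Stensland \cite{OS} and Hu and \O ksendal \cite{HO} use the hyperplane through the one-factor thresholds. It is optimal only in degenerate cases (cf.\ Christensen and Irle \cite{CI}, Nishide and Rogers \cite{NR}). Adkins and Paxson \cite{AP} paste a single product of powers to the payoff, which is not optimal either (cf.\ Compernolle et al.\ \cite{Com}, Lange et al.\ \cite{LRS}). The exact results are implicit. Christensen and Salminen \cite{CS} characterize an investment boundary by a nonlinear integral equation. Dammann and Ferrari \cite{DF}, whose paper is our starting point, do so for \eqref{intro} with two independent geometric Brownian motions, and solve the equation numerically. For general multidimensional stopping problems there are iterative constructions, such as those of Goldberg and Chen \cite{GC}, Moriarty \cite{Mo} and Egami and Koike \cite{EK}. We know of no earlier explicit formula for the threshold whose accuracy is guaranteed independently of $d$ and of the parameters.

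Here we provide such a formula. Let $\Delta$ be the set of probability vectors in $\R^d$. We propose to invest when, for some $p\in\Delta$,
\begin{equation}\label{rule}
\sum_{i=1}^dp_i\log\frac{x_i}{p_i\,rI}\ \geq\ \int_0^\infty e^{-rt}\,\E\Big[\Big(1-\sum_{i=1}^dp_ie^{Z^i_t}\Big)^+\Big]\frac{dt}{t}.
\end{equation}
Checking \eqref{rule} is a concave maximization over $\Delta$ that involves only European basket puts. Assuming that each mean revenue grows at a rate below $r$, we prove the following.

\begin{enumerate}
\item Along every ray in $(0,\infty)^d$, the optimal threshold is at least $1/6.61$ and at most $e$ times the threshold given by \eqref{rule} (Theorem \ref{main}). This is our main result. It holds for every $d$ and allows any dependence between the products.
\item Let $Z$ be $\eps$ times a Brownian motion with drift, and let the total revenue have nonzero volatility at $x$. Then the relative error of \eqref{rule} is $O(\eps^4)$, with a constant that depends on the model and on $x$ (Theorem \ref{smallnoise}). In a two-product example the hyperplane has an error of order $\eps$, and the rule of Adkins and Paxson one of order $\eps^2$.
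\item The largest factor by which the hyperplane can overstate the threshold is $(1+o(1))\log d$ as $d\to\infty$. Independent geometric Brownian motions attain it (Theorem \ref{hyper}).
\end{enumerate}
The rule \eqref{rule} is not exact in general: the constant $e$ in (1) cannot be replaced by $1.78$.

Spitzer's identity describes the first exit from a half-space, also in several dimensions (cf.\ Greenwood and Shaked \cite{GS}), through a sign test applied at each fixed date. We show that such a correspondence holds, up to absolute constants, between \emph{all} stopping times and \emph{all} families of fixed-date tests. In one direction we restart the stopping time repeatedly and use the age of the resulting renewal process as a test. This is close in spirit to the harmonic renewal measures of Greenwood et al.\ \cite{GOT}. In the other direction we let the tests thin out a Poisson population and stop when two members are left. The result is a sequential procedure akin to the tests of power one of Robbins and Siegmund \cite{RS}.

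Section \ref{sec:problem} sets up the problem, and Section \ref{sec:bench} treats the one-factor rule and the hyperplane. Section \ref{sec:formula} gives a dual form of \eqref{rule}, from which the main result is derived in Section \ref{sec:boundary}. Section \ref{sec:gbm} deals with geometric Brownian motions, and Section \ref{sec:concl} concludes. Two longer proofs are in the Appendices.

\section{The Irreversible Investment Problem}\label{sec:problem}

Let $Z=(Z^1,\dots,Z^d)$ be a L\'evy process started at the origin. We realize it on the canonical path space, with law $\PP$ and right-continuous natural filtration $(\mathcal F_t)$, and let $\mathcal T$ be the set of $[0,\infty]$-valued stopping times. Fix $r,I>0$. For $x\in(0,\infty)^d$ put $X^i_t=x_ie^{Z^i_t}$; the quantities produced are included in $x$. The following is our \textbf{standing assumption}.

\begin{assumption}\label{ass}
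For each $i$ we have $\E[e^{Z^i_t}]=e^{\alpha_it}<\infty$ and $\delta_i:=r-\alpha_i>0$.
\end{assumption}

Investing at once is worth $F(x)=\sum_ix_i/\delta_i-I$. The stopping region of \eqref{intro} is $\mathcal S=\{x:V(x)=F(x)\}$. Set $Z^0=0$, $\alpha_0=0$, $\delta_0=r$, and
\[
T_i(\tau):=\E\Big[\int_0^\tau e^{-rt+Z^i_t}\,dt\Big],\qquad i=0,1,\dots,d.
\]
Sums over $i$ always run from $1$ to $d$. Since
\[
V(x)-F(x)=\sup_{\tau\in\mathcal T}\Big\{rI\,T_0(\tau)-\sum_ix_iT_i(\tau)\Big\},
\]
we have
\begin{equation}\label{index}
\mathcal S=\{x:\ G(x)\geq rI\},\qquad\text{where}\quad G(x):=\inf_{\tau\in\mathcal T,\ T_0(\tau)>0}\ \sum_ix_i\frac{T_i(\tau)}{T_0(\tau)}.
\end{equation}
The function $G$ is the index of Gittins \cite{Git}, in its form for costs. It is homogeneous of degree one, so the ray through $x$ enters $\mathcal S$ at the point $rIx/G(x)$. Estimating $G$ within a factor is therefore the same as estimating the threshold on every ray within that factor.

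\begin{remark}\label{tech}
We use three standard facts.

(i) Let $\PP^i$ have density $e^{Z^i_t-\alpha_it}$ with respect to $\PP$ on $\mathcal F_t$. Then $Z$ is a L\'evy process under $\PP^i$, and $T_i(\tau)=\E^i[\int_0^\tau e^{-\delta_it}dt]$.

(ii) If $T_0(\tau)>0$, then $\tau>0$ a.s.\ under each $\PP^i$, by Blumenthal's law. The \emph{iterates} of $\tau$ are defined as follows: $\tau_0=0$, and $\tau_{k+1}-\tau_k$ is the value of $\tau$ on the path $Z_{\tau_k+\cdot}-Z_{\tau_k}$. They are stopping times and form a possibly terminating renewal sequence under each $\PP^i$.

(iii) The inequality $\sum_ix_iT_i(\tau)\geq G(x)T_0(\tau)$ holds for all $\tau\in\mathcal T$. By conditioning, it also holds for \emph{randomized} stopping times, which may depend on variables independent of $Z$.
\end{remark}

\section{Two Benchmark Rules}\label{sec:bench}

We recall the Wiener--Hopf factorization (cf.\ Sato \cite{Sato}, Section 45). Let $Y$ be a real L\'evy process with running supremum $\overline Y$ and running infimum $\underline Y$, and let $\zeta$ be an independent exponential time of rate $q$. Then $\overline Y_\zeta$ and $Y_\zeta-\overline Y_\zeta$ are independent, the latter has the law of $\underline Y_\zeta$, and
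\begin{equation}\label{spitzer}
\E\big[e^{\theta\underline Y_\zeta}\big]=\exp\Big(-\int_0^\infty e^{-qt}\,\E\big[(1-e^{\theta Y_t})^+\big]\frac{dt}t\Big),\qquad\theta\geq0 .
\end{equation}
From now on $\zeta$ has rate $r$ and is independent of $Z$, so that $rT_i(\tau)=\E[e^{Z^i_\zeta};\zeta<\tau]$. Put
\[
M_i:=\exp\big(\overline{Z}{}^i_\zeta\big),\qquad g_i:=\E\big[\exp\big(\underline{Z}^i_\zeta\big)\big],\qquad \Gl(x):=\sum_ig_ix_i .
\]
If $\sigma$ is the first time at which $e^{Z^i}$ exceeds a level $y\geq1$, the factorization gives
\begin{equation}\label{passage}
rT_i(\sigma)=g_i\,\E[M_i;\,M_i\leq y],\qquad rT_0(\sigma)=\PP(M_i\leq y).
\end{equation}

\subsection*{The One-Factor Rule} The next result is known (cf.\ \cite{DLT,Mor,Boy,BL}). We include the short proof.

\begin{proposition}\label{onefactor}
We have $G\geq\Gl$. Equality holds if $Z^i=c_iY$ for a real L\'evy process $Y$ and constants $c_i>0$.
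\end{proposition}

\begin{proof}
The factorization yields $\E[e^{Z^i_\zeta}]=g_i\E[M_i]$. Hence, by the strong Markov property,
\[
\E\big[e^{Z^i_\zeta};\tau\leq\zeta\big]=g_i\,\E\Big[\sup_{\tau\leq t\leq\zeta}e^{Z^i_t};\tau\leq\zeta\Big]\leq g_i\,\E[M_i;\tau\leq\zeta].
\]
Subtracting, we get $rT_i(\tau)\geq g_i\E[M_i;\zeta<\tau]\geq g_i\,rT_0(\tau)$. In the one-factor case, let $\sigma$ be the first time at which $Y$ exceeds $a>0$. Then $T_i(\sigma)/T_0(\sigma)\leq g_ie^{c_ia}$ by \eqref{passage}, and we let $a\downarrow0$.
\end{proof}

\subsection*{The Hyperplane} Product $i$ alone has the threshold $x_i^*=rI/g_i$. The condition $\Gl(x)\geq rI$ therefore reads $\sum_ix_i/x_i^*\geq1$, which is the hyperplane rule. Let $\kappa_d\geq1$ solve $\kappa-\log\kappa=1+\log d$. Note that $\kappa_d/\log d\to1$.

\begin{theorem}\label{hyper}
Under Assumption \ref{ass} we have $\Gl\leq G\leq\kappa_d\,\Gl$. Conversely, for each $d$ there is a model with $d$ independent geometric Brownian motions such that $G(x)/\Gl(x)\geq(1-o(1))\log d$ at $x=(1/d,\dots,1/d)$, as $d\to\infty$.
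\end{theorem}

\begin{proof}
Put $u_i=g_ix_i/G(x)\leq1$ and $\kappa=G(x)/\Gl(x)=1/\sum_iu_i$. Let $\sigma_i$ be the first time at which $u_ie^{Z^i}$ exceeds $1$, and let $\tau=\min_i\sigma_i$. By \eqref{index} and \eqref{passage},
\[
1-\sum_i\PP(u_iM_i>1)\ \leq\ rT_0(\tau)\ \leq\ \sum_i\frac{x_i\,rT_i(\sigma_i)}{G(x)}\ =\ \sum_i\E[u_iM_i;\,u_iM_i\leq1].
\]
Thus $\sum_i\E[\min(u_iM_i,1)]\geq1$. Since $e^{-rt+Z^i_t}$ is a supermartingale, $\PP(M_i>y)\leq1/y$, and so $\E[\min(u_iM_i,1)]\leq u_i(1-\log u_i)$. Concavity now gives
\[
1\leq\sum_iu_i(1-\log u_i)\leq\frac{1+\log(d\kappa)}{\kappa},
\]
that is, $\kappa\leq\kappa_d$. The converse is proved in Appendix \ref{app:hyper}.
\end{proof}

\section{On the Basket Put Formula}\label{sec:formula}

Consider the measure $\Pi(dt,dz):=t^{-1}e^{-rt}\,\PP(Z_t\in dz)\,dt$ on $(0,\infty)\times\R^d$. We have $|e^u-1|\leq e^u-1+2\min(1,|u|)$ for real $u$, and $\E[\min(1,|Z_t|)]=O(\sqrt t)$ for every L\'evy process. Together with Assumption \ref{ass}, this gives
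\begin{equation}\label{integrable}
\E\big|e^{Z^i_t}-1\big|=O(\sqrt t)\ \text{ as }t\downarrow0,\qquad\int|e^{z_i}-1|\,d\Pi<\infty .
\end{equation}
The right-hand side of \eqref{rule},
\[
\Lambda(p):=\int\Big(1-\sum_ip_ie^{z_i}\Big)^+d\Pi ,
\]
is therefore a finite, continuous and convex function of $p\in\Delta$. Define
\begin{equation}\label{Gamma}
\Gamma(x):=\max_{p\in\Delta}\ e^{-\Lambda(p)}\prod_i\Big(\frac{x_i}{p_i}\Big)^{p_i},
\end{equation}
where a factor with $p_i=0$ equals $1$. The function $\Gamma$ is homogeneous of degree one, and the rule \eqref{rule} says $\Gamma(x)\geq rI$.

A \emph{test} is a Borel function $\phi:(0,\infty)\times\R^d\to[0,1]$. One may read $\phi(t,z)$ as the probability of the verdict ``wait'' after seeing the increment $z$ over a period of length $t$. Put
\[
w_i(\phi):=\exp\int(e^{z_i}-1)\,\phi\,d\Pi .
\]
The next lemma brings $\Gamma$ into the form \eqref{index}, with tests in place of stopping times.

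\begin{lemma}\label{dual}
For every $x\in(0,\infty)^d$ we have $\Gamma(x)=\min_\phi\sum_ix_iw_i(\phi)$.
\end{lemma}

\begin{proof}
For every $p\in\Delta$ and every test $\phi$,
\begin{equation}\label{weak}
\sum_ix_iw_i(\phi)\geq\prod_i\Big(\frac{x_iw_i(\phi)}{p_i}\Big)^{p_i},\qquad \sum_ip_i\log w_i(\phi)\geq-\Lambda(p).
\end{equation}
The first inequality compares arithmetic and geometric means. The second becomes an equality for the indicator of $\{\sum_ip_ie^{z_i}<1\}$. Hence $\sum_ix_iw_i(\phi)\geq\Gamma(x)$.

The tests form a convex and weak$^*$ compact subset of $L^\infty(\Pi)$. By \eqref{integrable}, each $\log w_i$ is linear and continuous on it. So $\sum_ix_iw_i$ has a minimizer $\phi^*$. Choose $p_i$ proportional to $x_iw_i(\phi^*)$. Differentiating along segments from $\phi^*$ shows that $\phi^*$ minimizes $\sum_ip_i\log w_i$. Both inequalities in \eqref{weak} are then equalities for $(p,\phi^*)$.
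\end{proof}

\begin{remark}
Suppose that $Z^i=c_iY$ with $c_i>0$. The indicator of $\{z_1<0\}$ then minimizes all the $w_i$ at once, and their minimal values are the $g_i$, by \eqref{spitzer}. Hence $\Gamma=\Gl=G$, and the formula is exact.
\end{remark}

\section{On the Optimal Boundary}\label{sec:boundary}

We now come to the main result.

\begin{theorem}\label{main}
For every $d\geq1$, every L\'evy process satisfying Assumption \ref{ass} and every $x\in(0,\infty)^d$,
\[
e^{-1}\,\Gamma(x)\ \leq\ G(x)\ \leq\ 6.61\,\Gamma(x).
\]
In particular, investing at once is optimal if $\Gamma(x)\geq e\,rI$, and it is not optimal if $\Gamma(x)<rI/6.61$.
\end{theorem}

By \eqref{index}, Remark \ref{tech}(iii) and Lemma \ref{dual}, the left inequality follows from Proposition \ref{lower} below, and the right one from Proposition \ref{upper}.

\subsection*{From a Stopping Time to a Test}

\begin{proposition}\label{lower}
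For every $\tau\in\mathcal T$ with $T_0(\tau)>0$ there is a test $\phi$ such that $T_i(\tau)/T_0(\tau)\geq e^{-1}w_i(\phi)$ for $i=1,\dots,d$.
\end{proposition}

\begin{proof}
Let $(\tau_k)$ be the iterates of $\tau$, and let $A_t:=t-\max\{\tau_k:\tau_k\leq t\}\in[0,t]$ be the age of this renewal sequence. Define
\[
\phi(t,z):=\E\big[A_t/t\ \big|\ Z_t=z\big],\qquad a_i(t):=\E^i[A_t/t]\in[0,1],\quad i=0,\dots,d .
\]
A jointly measurable version of $\phi$ is obtained as a Radon--Nikodym derivative with respect to $\Pi$. The variable $A_t$ is $\mathcal F_t$-measurable, and the density of $\PP^i$ on $\mathcal F_t$ depends only on $Z_t$. Therefore
\begin{equation}\label{logw}
\log w_i(\phi)=\int_0^\infty\big(e^{-\delta_it}a_i(t)-e^{-rt}a_0(t)\big)\frac{dt}t .
\end{equation}
By \eqref{integrable} we also have $|a_i(t)-a_0(t)|=O(\sqrt t)$ as $t\downarrow0$.

For $q>0$ put $m_i(q):=\E^i[\int_0^\tau e^{-qt}dt]$. Then $m_i(\delta_i)=T_i(\tau)$ and $qm_i(q)=1-\E^i[e^{-q\tau}]$. Splitting the time axis at the $\tau_k$ gives
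\[
\int_0^\infty e^{-qt}\,t\,a_i(t)\,dt=\sum_{k\geq0}\big(\E^i[e^{-q\tau}]\big)^k\ \E^i\Big[\int_0^\tau te^{-qt}dt\Big]=-\frac{m_i'(q)}{q\,m_i(q)} .
\]
Multiply by $q$ and integrate over $q\in[\delta_i,D]$. With $J(u):=(1+u)e^{-u}$, the result is
\[
\log T_i(\tau)-\log m_i(D)=\int_0^\infty\big(J(\delta_it)-J(Dt)\big)\,a_i(t)\,\frac{dt}t .
\]
Subtract the same identity for $i=0$ and let $D\to\infty$. Since $\tau>0$ a.s., both $Dm_i(D)$ and $Dm_0(D)$ tend to $1$. Moreover $\int_0^\infty J(Dt)(a_i-a_0)\,dt/t\to0$ by dominated convergence. Using \eqref{logw}, we obtain the exact identity
\begin{align*}
\log\frac{T_i(\tau)}{T_0(\tau)}&=\int_0^\infty\big(J(\delta_it)a_i(t)-J(rt)a_0(t)\big)\frac{dt}t\\
&=\log w_i(\phi)+\int_0^\infty\delta_ie^{-\delta_it}a_i(t)\,dt-\int_0^\infty re^{-rt}a_0(t)\,dt .
\end{align*}
The last two integrals lie in $[0,1]$, which proves the claim.
\end{proof}

\subsection*{From a Test to a Stopping Time}

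Write $E_1(u)=\int_u^\infty e^{-s}ds/s$, and let $\gamma=0.5772\ldots$ be Euler's constant. Recall that $ue^{E_1(u)}\to e^{-\gamma}$ as $u\downarrow0$.

\begin{proposition}\label{upper}
For every test $\phi$ there is a randomized stopping time $\tau$ with $T_0(\tau)>0$ such that $T_i(\tau)/T_0(\tau)\leq6.61\,w_i(\phi)$ for $i=1,\dots,d$.
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Fix $s_0>0$ and $n>0$. Independently of $Z$, draw a Poisson number of particles with mean $n$. Give each particle its own independent Poisson process of \emph{lengths} on $(s_0,\infty)$, with intensity $ds/(2s)$.

Go through all the lengths in increasing order, skipping those that belong to dead particles. For a length $s$, observe $Z$ during the next $s$ units of time. If its increment over this period is $z$, the particle owning $s$ survives with probability $\phi(s,z)$ and dies otherwise. Let $\tau$ be the first time at which at most two particles are alive, with $\tau=\infty$ if this never happens. This is a randomized stopping time. For $i=0,\dots,d$ put
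\[
q_i(s):=e^{-\delta_is}\,\E^i[\phi(s,Z_s)],\qquad B_i:=\int_{s_0}^\infty q_i(s)\frac{ds}s .
\]
By \eqref{integrable}, $B_i-B_0\to\log w_i(\phi)$ as $s_0\downarrow0$.

To estimate $T_i(\tau)$ we work under $\PP^i$ and add an independent Poisson process of \emph{alarms} on the time axis, with rate $\delta_i$. If $\zeta_i$ is the first alarm, then
\[
T_i(\tau)=\E^i[\tau\wedge\zeta_i]=\delta_i^{-1}\,\PP^i(\zeta_i\leq\tau).
\]
These quantities are not affected by what happens to a particle whose observation period contains an alarm. We use this freedom in opposite ways in the next two steps.

\emph{Step 2: an upper bound on $T_i$ for $i\geq1$.} Modify the procedure so that a particle always dies when its observation period contains an alarm. The duration $\tau'$ of the modified procedure satisfies $\tau\wedge\zeta_i\leq\tau'$.

Each observation period uses a fresh increment of $Z$. So a period of length $s$ is now survived with probability $q_i(s)$, independently of the past, and the particles evolve independently of each other. Let $N_s$ be the number of particles that survive all their lengths below $s$; to define it for all $s$, continue the procedure beyond $\tau'$. Then $N_s$ is Poisson with mean
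\[
\lambda(s)=n\exp\Big(-\int_{s_0}^s\big(1-q_i(u)\big)\frac{du}{2u}\Big)\leq\sqrt{c_i/s},\qquad c_i:=n^2s_0e^{B_i}.
\]
Lengths of living particles occur with intensity $N_s\,ds/(2s)$. Such a length adds $s$ to $\tau'$ precisely when $N_s\geq3$. Furthermore $\E^i[N_s;N_s\geq3]=\varphi(\lambda(s))$, where $\varphi(\lambda):=\lambda(1-e^{-\lambda}-\lambda e^{-\lambda})$ is increasing. The compensation formula and the substitution $s=c_i/\lambda^2$ yield
\begin{equation}\label{Ti}
T_i(\tau)\leq\E^i[\tau']=\frac12\int_{s_0}^\infty\varphi(\lambda(s))\,ds\leq c_i\int_0^\infty\frac{1-e^{-\lambda}-\lambda e^{-\lambda}}{\lambda^2}\,d\lambda=c_i .
\end{equation}
The last integrand is the derivative of $-(1-e^{-\lambda})/\lambda$.

\emph{Step 3: a lower bound on $T_0$.} Now work under $\PP$, and modify the procedure so that a particle always survives when its observation period contains an alarm. If $\tau<\zeta_0$, this modified procedure also stops. Hence $rT_0(\tau)$ is at least the probability that it never stops.

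A period of length $s$ is now fatal with probability $e^{-rs}-q_0(s)$. The number of particles that never die is therefore Poisson with mean $n\exp\big(\frac12B_0-\frac12E_1(rs_0)\big)$. Choose $n$ so that this mean is $3/2$. The probability of having at least three such particles gives
\begin{equation}\label{T0}
rT_0(\tau)\geq1-\tfrac{29}8e^{-3/2},\qquad\text{while}\qquad n^2=\tfrac94\,e^{E_1(rs_0)-B_0}.
\end{equation}

\emph{Step 4: conclusion.} By \eqref{Ti} and \eqref{T0},
\[
\frac{T_i(\tau)}{T_0(\tau)}\leq\frac{9/4}{1-\frac{29}8e^{-3/2}}\ rs_0e^{E_1(rs_0)}\ e^{B_i-B_0}.
\]
As $s_0\downarrow0$, the right-hand side tends to $w_i(\phi)$ times $\frac94e^{-\gamma}/(1-\frac{29}8e^{-3/2})=6.608\ldots$ It remains to take $s_0$ small enough.
\end{proof}

\begin{remark}\label{sharp}
The constant $e^{-1}$ in Theorem \ref{main} is not far from the best possible. In Appendix \ref{app:hyper} we give independent geometric Brownian motions with $\liminf_{d\to\infty}\Gamma/G\geq e^{\gamma}=1.781\ldots$
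\end{remark}

\section{Accuracy Analysis for Geometric Brownian Motions}\label{sec:gbm}

Theorem \ref{main} guards against extreme parameters and large dimensions. When prices move slowly compared with the discount rate, the same formula is much more accurate. The proof of the next result is in Appendix \ref{app:noise}.

\begin{theorem}\label{smallnoise}
Let $Z=\eps Y$, where $Y$ is a $d$-dimensional Brownian motion with drift vector $m$ and covariance matrix $\Sigma$. Let $x\in(0,\infty)^d$ satisfy $x^\top\Sigma x>0$, and let $|m|\leq m_0$. There are $C,\eps_0>0$, depending only on $d$, $\Sigma$, $m_0$, $r$ and $x$, such that
\[
\big|G(x)/\Gamma(x)-1\big|\leq C\eps^4\qquad\text{for }0<\eps\leq\eps_0 .
\]
\end{theorem}

The condition on $x$ always holds when $\Sigma$ is positive definite, as it is in \cite{DF}. The bound is uniform over bounded drifts. Brownian scaling with $\eps=r^{-1/2}$ therefore shows that, for fixed geometric Brownian motions and such an $x$, the relative error is $O(r^{-2})$ as $r\to\infty$.

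\subsection*{An Example} Take $d=2$, $r=1$ and $x=(\frac12,\frac12)$, and let $Y$ be a standard planar Brownian motion. This is an instance of the model of \cite{DF}, and Assumption \ref{ass} holds for $\eps<\sqrt2$. In formula \eqref{expansion} of Appendix \ref{app:noise} one finds $\Gamma_0=2/(\eps+\sqrt{4-\eps^2})$ and $K=3/32$. So both $G(x)$ and $\Gamma(x)$ equal
\[
1-\tfrac12\eps+\tfrac38\eps^2-\tfrac{19}{64}\eps^3+O(\eps^4).
\]
The hyperplane gives $\Gl(x)=1/(1+\eps/\sqrt2)$, which is wrong at first order.

On the diagonal, the method of \cite{AP} matches the value and gradient of $F$ with those of a multiple of $(x_1x_2)^{1/\eps}$. This is the symmetric increasing product of powers that is a martingale after discounting. The resulting threshold corresponds to the index
\[
\frac{1-\eps/2}{1-\eps^2/2}=1-\tfrac12\eps+\tfrac12\eps^2+O(\eps^3),
\]
which is wrong at second order. It also tends to infinity as $\eps\uparrow\sqrt2$, whereas $G(x)\leq x_1+x_2=1$, as small constant times in \eqref{index} show. That method thus admits no analogue of Theorem \ref{main}, even for two products.

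\section{Concluding Remarks}\label{sec:concl}

For a sum of exponential L\'evy revenues and a constant sunk cost, at-the-money basket puts determine the investment threshold up to absolute constants. The same formula is exact for one factor and has an error of fourth order for small Brownian noise.

The results have limits. They concern the boundary, and we have not estimated the value function. The constants in Theorem \ref{main} do not depend on the model, but they are not small; for few products, Theorem \ref{hyper} gives a narrower worst-case range. The constant in Theorem \ref{smallnoise} is not explicit. Finally, the proofs use that all revenues enter with a positive sign, so they do not cover the exchange of one general basket for another. That extension and the best constants in Theorem \ref{main} remain open.

\appendix

\section{Sharpness in Theorem \ref{hyper} and Remark \ref{sharp}}\label{app:hyper}

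Let $r=1$, $x_i=1/d$ and $Z^i_t=\sigma W^i_t-\sigma^2t/2$, where the $W^i$ are independent standard Brownian motions and $\sigma^2=d$. The variable $-\underline Z^i_\zeta$ is exponential with the rate $\lambda>0$ that solves $\sigma^2\lambda(\lambda+1)=2$. Hence
\begin{equation}\label{Glsmall}
\Gl(x)=\lambda/(\lambda+1)\leq2/\sigma^2 .
\end{equation}

Fix $\eta\in(0,\frac14)$ and put $t_d:=2(1-\eta)\sigma^{-2}\log d$, which tends to $0$. The total revenue $\pi_t=\sum_iX^i_t$ obeys a law of large numbers up to time $t_d$, as is familiar for sums of random exponentials (cf.\ Ben Arous et al.\ \cite{BBM}). To see this, recall from von Bahr and Esseen \cite{vBE} that $\E|\sum_i\xi_i|^q\leq2\sum_i\E|\xi_i|^q$ for independent centred variables and $1\leq q\leq2$. With $q=1+\eta$ and $t\leq t_d$ we get
\[
\E|\pi_t-1|^q\leq4d^{1-q}e^{q(q-1)\sigma^2t/2}\leq4d^{-\eta^3}.
\]
So $\E|\pi_t-1|\leq\theta_d:=(4d^{-\eta^3})^{1/q}$ on $[0,t_d]$.

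Suppose first that $T_0(\tau)\geq\eta/2$. Since $T_0(\tau)\leq t_d+\PP(\tau>t_d)$,
\begin{equation}\label{big}
\sum_ix_iT_i(\tau)\geq e^{-t_d}t_d\big(\PP(\tau>t_d)-\theta_d\big)\geq(1-o(1))\,t_d\,T_0(\tau),
\end{equation}
uniformly in $\tau$.

If $0<T_0(\tau)<\eta/2$, choose an integer $k$ with $kT_0(\tau)\in[\eta,2\eta]$. The iterate $\tau_k$ satisfies $T_i(\tau_k)\leq kT_i(\tau)$ and
\[
T_0(\tau_k)=1-(1-T_0(\tau))^k\geq(1-\eta)kT_0(\tau)\geq\eta/2 .
\]
Applying \eqref{big} to $\tau_k$, we conclude that $G(x)\geq(1-\eta)(1-o(1))t_d$. As $\eta$ is arbitrary, \eqref{Glsmall} gives $G(x)/\Gl(x)\geq(1-o(1))\log d$. This completes the proof of Theorem \ref{hyper}.

For Remark \ref{sharp}, take $p=x$ in \eqref{Gamma}. The put price $\E[(1-\pi_t)^+]$ is at most $(\operatorname{Var}\pi_t)^{1/2}\leq(2\sigma^2t/d)^{1/2}$ for $t\leq\sigma^{-2}$. It is at most $\theta_d$ for $t\leq t_d$, and at most $1$ always. Thus $\Lambda(p)\leq E_1(t_d)+o(1)$, and $\Gamma(x)\geq(1-o(1))e^\gamma t_d$. On the other hand $G(x)\leq2\kappa_d/\sigma^2$ by Theorem \ref{hyper} and \eqref{Glsmall}. Letting $d\to\infty$ and then $\eta\downarrow0$ gives $\liminf\Gamma(x)/G(x)\geq e^\gamma$.

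\section{Proof of Theorem \ref{smallnoise}}\label{app:noise}

By a linear time change and homogeneity, assume $r=1$ and $\sum_ix_i=1$. We expand $G$ and $\Gamma$ around the same half-space rule and find the same correction.

\subsection*{Notation} Let $\mathcal A$ be the generator of $Y$ and $\psi(k)=m\cdot k+\frac12k^\top\Sigma k$. Put
\[
\ell=\ell(y):=x\cdot y,\qquad L_t:=\ell(Y_t),\qquad v:=\frac{\Sigma x}{x^\top\Sigma x},\qquad y':=y-\ell v .
\]
Then $\ell(v)=1$, and the processes $L$ and $Y'$ are independent. The density $\rho_t$ of $L_t$ satisfies $\rho_t\leq Ct^{-1/2}$ and $|\rho_t'|\leq C/t$.

Throughout, $\eps$ is small, and $C$ depends only on the data listed in the theorem. For functions of $y$, the notation $u_1=O(u_2)$ means $|u_1|\leq u_2\,\omega$, where
\[
\omega(y)=C(1+|y|)^Ce^{C\eps|y|}
\]
and $C$ may change from line to line. For numbers, $O(\cdot)$ has its usual meaning.

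For $k$ near $0$, let $\beta(k)$ be the positive root of $\psi(k+\beta x)=1$. Set $\beta=\beta(0)$ and $\beta_i=\beta(\eps\mathbf e_i)$, where $\mathbf e_i$ is the $i$th unit vector. The function $\beta(\cdot)$ is smooth and $\beta(\eps x)=\beta-\eps$. Hence
\begin{equation}\label{betas}
\beta_i=\beta+O(\eps),\qquad\sum_ix_i(\beta_i-\beta)=-\eps+O(\eps^2).
\end{equation}
Define
\[
\Gamma_0:=\sum_i\frac{x_i\beta_i}{\delta_i\beta},\qquad p_i:=\frac{x_i\beta_i}{\delta_i\beta\,\Gamma_0},\qquad\xi(y):=\frac1\eps\Big(\sum_ip_ie^{\eps y_i}-1\Big).
\]
Then $p\in\Delta$, $\Gamma_0=1+O(\eps)$ and $p_i=x_i(1+O(\eps))$. The polynomial
\[
H(y):=\eps^{-1}(p-x)\cdot y'+\tfrac12\sum_ix_i(y_i')^2
\]
has bounded coefficients, depends only on $y'$, and is $O(|y|)$. Taylor's formula gives
\begin{equation}\label{xi}
\xi=\ell+\eps H+O(\eps|\ell|+\eps^2|y|),\qquad\text{and so}\qquad\xi=\ell+O(\eps|y|).
\end{equation}
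We will show that both $G(x)$ and $\Gamma(x)$ equal
\begin{equation}\label{expansion}
\Gamma_0\big(1-\tfrac12K\eps^3\big)+O(\eps^4),\qquad K:=\int_0^\infty e^{-t}\rho_t(0)\,\E[H(Y_t)^2]\,\frac{dt}t .
\end{equation}

\subsection*{Step 1: Bounds Uniform in the Stopping Time} For $\tau$ with $T_0(\tau)>0$ put
\[
\mu_\tau(u):=\frac{\E[\int_0^\tau e^{-t}u(Y_t)dt]}{T_0(\tau)},\qquad\nu_\tau(u):=\frac{\E[e^{-\tau}u(Y_\tau);\tau<\infty]}{T_0(\tau)} .
\]
Then $G(x)=\inf_\tau\varrho(\tau)$, where $\varrho(\tau):=\mu_\tau(\sum_ix_ie^{\eps y_i})$.

Choose $C_1>0$ with $g_i\geq e^{-C_1\eps}$ and $p_i\geq e^{-C_1\eps}x_i$. The first bound follows from Jensen's inequality. Proposition \ref{onefactor} and $\sum_ix_ie^{\eps y_i}\geq e^{\eps\ell}$ give
\[
G(X_t)\geq e^{\eps(L_t-C_1)},\qquad\xi\geq\ell-C_1 .
\]
Let $\sigma_R$ be the hitting time of $R:=C_1+2$ by $L$. Then $G(X_{\sigma_R})\geq e^{2\eps}$ on $\{\sigma_R<\infty\}$. By the strong Markov property, $\varrho(\tau\wedge\sigma_R)\leq\varrho(\tau)$ whenever $\varrho(\tau)\leq e^{2\eps}$. Since $G(x)\leq1$, we may restrict the infimum to $\tau\leq\sigma_R$. In Steps 2 and 3 we therefore consider only such $\tau$, and only points with $\ell\leq R$.

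Let $u$ be smooth with $u(0)=0$, and let $u$ and its first two derivatives be $O(1)$ on $\{\ell\leq R\}$. Dynkin's formula then reads
\begin{equation}\label{dynkin}
\nu_\tau(u)=\mu_\tau\big((\mathcal A-1)u\big).
\end{equation}

For a small fixed $\eta>0$, the function $U(y)=\sum_i(\cosh(\eta y_i)-1)$ satisfies $(\mathcal A-1)U\leq(d-U)/2$. Localization and Fatou's lemma give $2\nu_\tau(U)+\mu_\tau(U)\leq d$. For small $\eps$ we have $|y|^2\omega\leq CU$ and $\omega\leq C(1+U)$. Thus, uniformly in $\tau$,
\begin{equation}\label{moments}
\nu_\tau(|y|^2\omega)\leq C,\qquad\mu_\tau(\omega)\leq C .
\end{equation}

\subsection*{Step 2: Two Auxiliary Functions} Let $f(b,\ell)=(e^{b\ell}-1)/b$ and
\[
\Phi(y):=\frac1\eps\Big(\sum_ip_ie^{\eps y_i}f(\beta_i,\ell)-f(\beta,\ell)\Big).
\]
The operator $\mathcal A-1$ annihilates $e^{\eps y_i+\beta_i\ell}$ and $e^{\beta\ell}$, and it multiplies $e^{\eps y_i}$ by $-\delta_i$. Hence
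\begin{equation}\label{APhi}
\eps\beta\Gamma_0\,(\mathcal A-1)\Phi=\sum_ix_ie^{\eps y_i}-\Gamma_0 .
\end{equation}
The functions $f-\ell$, $\partial_bf$ and $\partial_b^2f$ are $O(\ell^2)$ for $b$ near $\beta$. So \eqref{betas} gives $\Phi=\xi f(\beta,\ell)-\partial_bf(\beta,\ell)+O(\eps\ell^2)$. Put
\[
\chi(\ell):=\ell f(\beta,\ell)-\partial_bf(\beta,\ell)=\beta^{-2}(e^{\beta\ell}-1-\beta\ell).
\]
With \eqref{xi} we obtain
\begin{equation}\label{Phi}
\Phi=\chi(\ell)+\eps\ell H+O(\eps\ell^2+\eps^2|\ell||y|).
\end{equation}

Next, for $\ell(y)\leq0$, let $S$ be the hitting time of $-\ell(y)$ by $L$, and put
\[
\Psi_1(y):=\E\big[e^{-S}H(y+Y_S)^2;\,S<\infty\big].
\]
The time $S$ is independent of $Y'$, and $\E[H(y+Y_t)^2]$ is a polynomial in $(t,y')$. Each $\E[S^je^{-S};S<\infty]$ is $e^{\beta\ell}$ times a polynomial in $\ell$, as one sees by differentiating the Laplace transform of $S$. So $\Psi_1$ is $e^{\beta\ell}$ times a polynomial in $y$ with bounded coefficients, and we extend it to $\R^d$ by this formula.

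By the Markov property, $(\mathcal A-1)\Psi_1=0$ on $\{\ell<0\}$, and hence everywhere. Clearly $\Psi_1=H^2$ on $\{\ell=0\}$. Since $S$ has the density $|\ell|\,t^{-1}\rho_t(|\ell|)$, dominated convergence gives $\Psi_1(\ell v)/|\ell|\to K$ as $\ell\uparrow0$.

Set $\Psi:=\Psi_1+Kf(\beta,\ell)$. Then $\Psi-H^2$ vanishes on $\{\ell=0\}$, and its derivative in the direction $v$ vanishes at the origin. Therefore
\begin{equation}\label{Psi}
\Psi=H^2+O(|\ell||y|),\qquad\text{and}\qquad(\mathcal A-1)\Psi=K/\beta .
\end{equation}

\subsection*{Step 3: Expansion of $G$} Let $\Theta:=\Phi+\frac12\eps^2\Psi$. By \eqref{dynkin}, \eqref{APhi} and \eqref{Psi},
\[
\varrho(\tau)=\Gamma_0\big(1-\tfrac12K\eps^3+\eps\beta\,\nu_\tau(\Theta)\big).
\]
It suffices to prove that $\inf_\tau\nu_\tau(\Theta)=O(\eps^3)$. From \eqref{Phi}, \eqref{Psi} and $2\eps^2|\ell||y|\leq\eps\ell^2+\eps^3|y|^2$ we get
\begin{align}
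\Theta&=\chi(\ell)+O(\eps|\ell||y|+\eps^2|y|^2),\label{Theta1}\\
\Theta&=\tfrac12(\ell+\eps H)^2+O(|\ell|^3+\eps\ell^2+\eps^3|y|^2).\label{Theta2}
\end{align}

We have $\chi(\ell)\geq\ell^2/(C(1+|\ell|))$. So at points where $\Theta<0$, \eqref{Theta1} forces $\ell=O(\eps|y|)$. At those points \eqref{Theta2} gives $\Theta\geq-\eps^3|y|^2\omega$. By \eqref{moments}, $\nu_\tau(\Theta)\geq-C\eps^3$ for every $\tau$.

Conversely, \eqref{xi} gives $\ell=O(|\xi|+\eps|y|)$ and $\ell+\eps H=O(|\xi|+\eps^2|y|)$. Thus \eqref{Theta2} implies $\Theta=O(\xi^2+\eps^3|y|^2)$. For $a\in(0,1)$, let $\tau$ be the hitting time of $a$ by $\xi(Y)$. Then $\tau\leq\sigma_R$, because $\xi\geq\ell-C_1$. By \eqref{dynkin} and \eqref{moments}, $a\,\nu_\tau(1)=\nu_\tau(\xi)\leq C$. Consequently
\[
\nu_\tau(\Theta)\leq Ca^2(\nu_\tau(1)+1)+C\eps^3\leq Ca+C\eps^3 .
\]
Letting $a\downarrow0$ proves \eqref{expansion} for $G(x)$.

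\subsection*{Step 4: Expansion of $\Gamma$} We write tests as functions of $y=z/\eps$. Let $\phi_0=\one_{\{\ell<0\}}$ and $\phi_1=\one_{\{\xi<0\}}$.

Under $\PP^i$, the supremum of $L$ up to an independent exponential time of rate $\delta_i$ is exponential with rate $\beta_i$. Apply \eqref{spitzer} to $-L$ under $\PP^i$ and under $\PP$, and divide:
\[
\frac{\beta_i(\beta+\theta)}{\beta(\beta_i+\theta)}=\exp\Big(-\int(e^{\eps y_i}-1)(1-e^{-\theta\ell})^+\,d\Pi\Big).
\]
Let $\theta\to\infty$ and use Frullani's integral $\int(e^{\eps y_i}-1)\,d\Pi=-\log\delta_i$. This yields $w_i(\phi_0)=\beta_i/(\delta_i\beta)$, that is, $x_iw_i(\phi_0)=\Gamma_0p_i$.

Put $D_i:=\log w_i(\phi_1)-\log w_i(\phi_0)$. Since $\sum_ip_i\log w_i(\phi_1)=-\Lambda(p)$, formula \eqref{Gamma} and Lemma \ref{dual} give
\begin{equation}\label{sandwich}
\Gamma_0\exp\Big(\sum_ip_iD_i\Big)\leq\Gamma(x)\leq\Gamma_0\sum_ip_ie^{D_i}.
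\end{equation}

We need the estimate
\begin{equation}\label{strip}
\E\big[|Y_t|\,\omega(Y_t);\ |L_t|\leq\eps|Y_t|\,\omega(Y_t)\big]\leq C\eps\sqrt t\,e^{t/2}.
\end{equation}
To prove it, set $c=1/(2|v|)$. The event $\{\eps\omega(Y_t)\geq c\}$ contributes at most $c^{-1}\eps\,\E[|Y_t|\omega(Y_t)^2]$. On the rest of the event in \eqref{strip} we have $|L_t|\leq c|Y_t|$, and hence $|Y_t|\leq2|Y_t'|$. Conditioning on $Y'$, that part contributes at most $C\eps t^{-1/2}\E[|Y_t'|^2\omega(2Y_t')^2]$. For small $\eps$, Gaussian moment bounds show that both terms have the stated size.

By \eqref{xi}, $\phi_0\neq\phi_1$ only where $\ell=O(\eps|y|)$. As $e^{\eps y_i}-1=O(\eps|y|)$, estimate \eqref{strip} gives $D_i=O(\eps^2)$. So both sides of \eqref{sandwich} equal $\Gamma_0(1+\sum_ip_iD_i)+O(\eps^4)$. Moreover,
\[
\sum_ip_iD_i=\eps\int Q(\xi,\ell)\,d\Pi,\qquad Q(u,\ell):=u\big(\one_{\{u<0\}}-\one_{\{\ell<0\}}\big).
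\]

The function $Q$ is $1$-Lipschitz in $u$ and vanishes if $|u-\ell|<|\ell|$. Thus $Q(\xi,\ell)-Q(\ell+\eps H,\ell)$ vanishes unless $\ell=O(\eps|y|)$, and there it is $O(\eps^2|y|)$ by \eqref{xi}. Its $\Pi$-integral is $O(\eps^3)$ by \eqref{strip}.

Finally, for real $b$,
\[
\big|\E[Q(L_t+b,L_t)]+\tfrac12b^2\rho_t(0)\big|\leq C|b|^3/t .
\]
Apply this conditionally on $Y'$, with $b=\eps H(Y_t)$, and note that $\E|H(Y_t)|^3\leq Ct^{3/2}(1+t)^C$. We obtain $\sum_ip_iD_i=-\frac12K\eps^3+O(\eps^4)$. This proves \eqref{expansion} for $\Gamma(x)$. Since $\Gamma_0=1+O(\eps)$, the theorem follows. \qed

\end{document}
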